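\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1][Proof]{\par\smallskip{\it #1:}}{\hfill$\Box$\par\medskip}
\newcommand{\Dt}{D^{\bf t}}

\begin{document}
\title{A Short Proof of Convergence for\\ Correct-Decoding Exponent Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tridenski, Somekh-Baruch and Zamir showed that a four-parameter family of iterations converges to the correct-decoding exponent of a finite-alphabet memoryless channel, restricted to the support allowed by the starting point. We prove this from one convexity inequality, without differentiation or case analysis, and obtain an $O(1/n)$ error bound at fixed rate and at fixed slope. Like the original proof, ours requires the conditional divergences met by the iteration to be well defined. At fixed rate, we determine for which parameters this proviso can be removed.
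\end{abstract}

\section{Introduction}\label{Intro}

Let $P(y\,|\,x)$ be a discrete memoryless channel with finite alphabets. When block codes are used at a rate $R$ exceeding the capacity, even the best of them are decoded correctly only with exponentially small probability. Dueck and K\"orner \cite{DK} found the exponent:
\begin{equation}\label{eqDK}
E_c(R)=\min_{Q,\,W}\Big\{D(W\,\|\,P\,|\,Q)+\big|R-I(Q,W)\big|^{+}\Big\}.
\end{equation}
Here $Q$ is an input distribution, $W$ is an auxiliary channel, $D$ is the conditional Kullback--Leibler divergence, $I$ is the mutual information, and $|s|^+=\max\{0,s\}$.

The algorithms of Arimoto \cite{Arimoto76} and of Jitsumatsu and Oohama \cite{JO20} compute a supporting line of $E_c(R)$ with a prescribed slope. Tridenski and Zamir \cite{TZ} proposed an iteration that works at a prescribed rate. Tridenski, Somekh-Baruch and Zamir \cite{TSZ} placed it in a four-parameter family, added an input constraint, and proved convergence to the global minimum over the support allowed by the starting point \cite[Theorem~1]{TSZ}. The later study \cite{JO22} treats the fixed-slope members of this family. For fixed rate, we know of no proof other than that of \cite{TSZ}.

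At fixed rate, each step minimizes the larger of two functions, and only one of them contains a divergence from the previous iterate. The proof in \cite{TSZ}, modeled on Csisz\'ar and Tusn\'ady \cite{CT}, therefore has three cases: at the minimizer the first function is larger, the second is larger, or they are equal. It settles them with one-sided derivatives and a Pythagorean inequality, which is obtained by differentiating five divergences.

In this paper the maximum is never taken apart. We subtract from its first entry the divergence from a point lying between the new iterate and an optimum. The result is convex, and comparing its values at these three points gives the key inequality. No derivative, multiplier or Pythagorean theorem is needed. The same argument proves the other three convergence theorems of \cite{TSZ}, each of which has its own lemma there.

Several ingredients are classical. Tracking the divergence between an optimum and the iterates goes back to Arimoto \cite{Arimoto72}, and Lemma~\ref{lemStep} below is a five-point property in the sense of \cite{CT} and \cite[Lemma~1]{TSZ}. The linearity of a difference of divergences is the three-point identity of Chen and Teboulle \cite{ChenTeboulle}. Working at a mixture and passing to the limit, instead of differentiating, is an idea of Tops{\o}e \cite{Topsoe}. Error bounds of order $1/n$ are standard consequences of such inequalities \cite{Arimoto72,HSF,LA}. None is stated in \cite{TSZ}, though one could be derived from the lemma there. Our contribution is the short argument that applies to the whole maximum.

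One proviso, tacit in \cite{TSZ}, is made explicit here: the divergences in the iteration must not be left undefined by conditioning on a letter of probability zero. For some parameters the theorem is false without it.

Section~\ref{CorDecExp} sets up the notation, and Section~\ref{FixedRate} contains the complete proof. Section~\ref{FixedSlope} treats fixed slopes. Section~\ref{Null}, on which nothing earlier depends, determines when the proviso can be removed.

\section{Correct-decoding exponent}\label{CorDecExp}

We write distributions on ${\cal X}\times{\cal Y}$ as $p=QW=TV$ and $q=\widetilde Q\widetilde W=\widetilde T\widetilde V$, where $T,\widetilde T$ are the output marginals. Fix $R\ge0$, a cost function $f:{\cal X}\to\mathbb R$ and $\alpha\ge\min_x f(x)$. Put
\begin{align*}
{\cal C}&\triangleq\{p:\ \mathbb E_Q[f(X)]\le\alpha\},\\
A(p)&\triangleq D(W\,\|\,P\,|\,Q),\\
B(p)&\triangleq D(W\,\|\,P\,|\,Q)-I(Q,W)+R,\\
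J(p)&\triangleq\max\{A(p),B(p)\}.
\end{align*}
Under the input constraint, (\ref{eqDK}) becomes $E_c(R,\alpha)=\min_{\cal C}J$. The functions $A$ and $B$ are finite exactly when $p$ vanishes wherever $P$ does. On that set they equal $-H(Y|X)$ and $-H(Y)$ up to affine terms, so both are convex and continuous there.

For weights ${\bf t}=(t_1,t_2,t_3,t_4)$, $t_i\ge0$, the divergence of \cite{TSZ} is
\begin{align}
\Dt(p,q)\triangleq{}&t_1D(Q\,\|\,\widetilde Q)+t_2D(W\,\|\,\widetilde W\,|\,Q)\nonumber\\
&+t_3D(T\,\|\,\widetilde T)+t_4D(V\,\|\,\widetilde V\,|\,T)\nonumber\\
={}&\mathbb E_p\big[\log(g_p/g_q)\big],\label{eqD}
\end{align}
where
\[
g_q(x,y)\triangleq\widetilde Q^{t_1}(x)\,\widetilde W^{t_2}(y\,|\,x)\,\widetilde T^{t_3}(y)\,\widetilde V^{t_4}(x\,|\,y).
\]
Terms and factors of weight zero are omitted. We have $\Dt\ge0$ and $\Dt(p,p)=0$.

A conditional probability given a letter of probability zero has the form $0/0$, and we read it as $0$. Call $\Dt(p,q)$ {\em indeterminate} if it is infinite only because of this reading. That is, among the factors of $g_q$ on the support of $p$, some are $0/0$ and all the others are positive.

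We use three immediate properties of (\ref{eqD}).
\begin{itemize}
\item[(a)] Where both terms are finite, the difference
\[
\Dt(p,q)-\Dt(p,m)=\mathbb E_p\big[\log(g_m/g_q)\big]
\]
is linear in $p$.
\item[(b)] If $\Dt(p,q)$ and $\Dt(q,r)$ are finite, so is $\Dt(p,r)$. Indeed, finiteness of each of the four divergences is an inclusion of supports.
\item[(c)] Unless $\Dt(p,q)$ is indeterminate, $\Dt(p,m)\to\Dt(p,q)$ in $[0,\infty]$ as $m\to q$. Indeed, every factor of $g_m$ lies in $[0,1]$, and it is continuous at $q$ unless it is $0/0$ there.
\end{itemize}

\section{Convergence for fixed $(R,\alpha)$}\label{FixedRate}

The objective function and its minimum are
\begin{align}
F(p,q)&\triangleq\max\big\{A(p)+\Dt(p,q),\;B(p)\big\},\label{eqF}\\
E(q)&\triangleq\min_{p\,\in\,{\cal C}}F(p,q).\nonumber
\end{align}
The minimum is attained, since $F(\cdot,q)$ is continuous on the compact convex set where it is finite. Note that $F(p,q)\ge F(p,p)=J(p)$. The iteration is
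\begin{equation}\label{eqIter}
q_{\ell+1}\in\underset{p\,\in\,{\cal C}}{\arg\min}\;F(p,q_\ell),\qquad \ell=0,1,2,\ldots,
\end{equation}
with ties broken arbitrarily. In \cite{TSZ}, $E(q_\ell)$ is denoted by $E_c^{\bf t}(\widetilde Q_\ell\widetilde W_\ell,R,\alpha)$.

As in \cite{TSZ}, the starting point\footnote{If $q_0$ is supplied with conditional distributions at its letters of probability zero, these may be used in $g_{q_0}$. The proof does not change.} is any $q_0$ for which the compact set
\[
{\cal S}\triangleq\{p\in{\cal C}:\ A(p)+\Dt(p,q_0)<\infty\}
\]
is non-empty. A run of (\ref{eqIter}) is {\em well defined} if no $\Dt(p,q_\ell)$ with $p\in{\cal S}$ and $\ell\ge1$ is indeterminate. This asks only that the function minimized at each step have a value on ${\cal S}$ without appeal to $0/0$. Infinite values, and iterates with zero entries, are allowed.

Since $E(q_0)<\infty$ and
\[
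E(q_{\ell+1})\le F(q_{\ell+1},q_{\ell+1})\le F(q_{\ell+1},q_\ell)=E(q_\ell),
\]
the values $E(q_\ell)$ are finite and non-increasing. The following is \cite[Theorem~1]{TSZ}, with an error bound added.

\medskip
\begin{thm}\label{thmMain}
{\em For any non-negative ${\bf t}$, any $q_0$ with ${\cal S}\ne\emptyset$, and any well-defined run of (\ref{eqIter}),
\begin{equation}\label{eqLimit}
E(q_\ell)\;\searrow\;E^*\triangleq\min_{q:\ \Dt(q,q_0)<\infty}E(q).
\end{equation}
Moreover, if $b$ minimizes $J$ over ${\cal S}$, then $E^*=J(b)$ and}
\begin{equation}\label{eqRate}
0\le E(q_n)-E^*\le\frac{\Dt(b,q_0)}{n+1},\qquad n\ge0.
\end{equation}
\end{thm}
\medskip

For a strictly positive $q_0$ we get $E^*=E_c(R,\alpha)$. For the uniform $q_0$, the numerator in (\ref{eqRate}) is at most $(t_1+t_4)\log|{\cal X}|+(t_2+t_3)\log|{\cal Y}|$.

The proof rests on an inequality for a single step.

\medskip
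\begin{lemma}\label{lemStep}
{\em Let $a$ minimize $F(\cdot,q)$ over ${\cal C}$. Let $b\in{\cal C}$ satisfy $F(b,q)<\infty$, with $\Dt(b,a)$ not indeterminate. Then}
\begin{equation}\label{eqStep}
E(q)\le\max\big\{A(b)+\Dt(b,q)-\Dt(b,a),\;B(b)\big\}.
\end{equation}
\end{lemma}

\begin{pf}
Let $m=(1-\lambda)a+\lambda b\in{\cal C}$ with $0<\lambda<1$. For $p$ on the segment from $a$ to $b$, put
\[
\Phi(p)\triangleq\max\big\{A(p)+\Dt(p,q)-\Dt(p,m),\;B(p)\big\}.
\]
All terms are finite, because $F(\cdot,q)$ is finite at both ends and the support of $m$ contains that of $p$. By (a), $\Phi$ is convex. Also
\[
\Phi(a)\;\le\;F(a,q)\;=\;E(q)\;\le\;F(m,q)\;=\;\Phi(m).
\]
Hence $E(q)\le\Phi(m)\le(1-\lambda)E(q)+\lambda\Phi(b)$, which gives $E(q)\le\Phi(b)$. Let $\lambda\to0$ and use (c).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmMain}]
Let $b$ minimize $J$ over ${\cal S}$. If $\Dt(q,q_0)<\infty$, then by (b) every $p\in{\cal C}$ with $F(p,q)<\infty$ lies in ${\cal S}$, so $E(q)\ge J(b)$. As $E(b)\le J(b)$, we get $E^*=J(b)$. Each $\Dt(q_{\ell+1},q_\ell)$ is finite, so (b) also gives $\Dt(q_n,q_0)<\infty$. Therefore $\delta\triangleq E(q_n)-E^*\ge0$.

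To bound $\delta$ we may assume $\delta>0$. Write $d_\ell=\Dt(b,q_\ell)$, so that $d_0<\infty$. For $\ell\le n$, monotonicity gives
\[
E(q_\ell)\ge A(b)+\delta\qquad\text{and}\qquad E(q_\ell)>B(b).
\]
If $d_\ell<\infty$, Lemma~\ref{lemStep} with $q=q_\ell$ and $a=q_{\ell+1}$ thus yields
\[
d_{\ell+1}\le d_\ell-\delta .
\]
By induction, $0\le d_{n+1}\le d_0-(n+1)\delta$. This proves (\ref{eqRate}), and (\ref{eqLimit}) follows.
\end{pf}

\section{Convergence for fixed slopes}\label{FixedSlope}

The other three iterations of \cite{TSZ} replace $R$ by a slope $0\le\rho<1$, or $\alpha$ by a slope $\eta\ge0$, or both. Put $c(p)\triangleq\mathbb E_Q[f(X)]$ and
\[
A_\rho\triangleq A-\rho I(Q,W)=(1-\rho)A+\rho(B-R).
\]
Each of the three is obtained from (\ref{eqF}) and (\ref{eqIter}) by a substitution from the table below, where ${\cal P}$ is the set of all joint distributions.
\[
\begin{array}{c|cccc}
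\text{fixed}&A&B&{\bf t}&{\cal C}\\ \hline
(\rho,\eta)&A_\rho+\eta c&A_\rho+\eta c&(1-\rho){\bf t}&{\cal P}\\
(\rho,\alpha)&A_\rho&A_\rho&(1-\rho){\bf t}&{\cal C}\\
(R,\eta)&A+\eta c&B+\eta c&{\bf t}&{\cal P}
\end{array}
\]
In the first two rows, the maximum in (\ref{eqF}) always equals its first entry. The next statement contains \cite[Theorems~2--4]{TSZ}.

\medskip
\begin{thm}\label{thmSlope}
{\em After any of these substitutions, (\ref{eqLimit}) and (\ref{eqRate}) hold for every well-defined run with ${\cal S}\ne\emptyset$.}
\end{thm}

\begin{pf}
Of $A$, $B$ and ${\cal C}$, Section~\ref{FixedRate} used only that ${\cal C}$ is closed and convex, and that $A$ and $B$ are convex and continuous on a common compact convex set, outside which both are $+\infty$. Every row of the table has these properties.
\end{pf}

\section{Letters of probability zero}\label{Null}

We return to fixed $(R,\alpha)$. With $0/0$ read as $0$, the iteration (\ref{eqIter}) can be continued even when the run is not well defined. Whether it must still reach $E^*$ depends on ${\bf t}$.

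\medskip
\begin{prop}\label{propNull}
{\em If
\begin{equation}\label{eqGood}
t_1>0,\quad\text{or}\quad t_3t_4>0,\quad\text{or}\quad t_2=t_4=0,
\end{equation}
then Theorem~\ref{thmMain} holds for all runs, well defined or not. For every other ${\bf t}$, there are a channel, a rate and a strictly positive $q_0$ for which (\ref{eqLimit}) fails.}
\end{prop}

\begin{pf}
If $t_2=t_4=0$, there are no conditional factors. In general, a factor $0/0$ at $(x,y)$ implies $q(x,y)=0$. Then one of $\widetilde T(y),\widetilde V(x\,|\,y)$ is a true zero, and so is one of $\widetilde Q(x),\widetilde W(y\,|\,x)$. So $\Dt$ is never indeterminate if $t_3t_4>0$ or $t_1t_2>0$.

Now let $t_1>0$ and put ${\bf s}={\bf t}+(0,1,0,0)$, so that $D^{\bf s}$ is never indeterminate. In the definition of $\Phi$, subtract $D^{\bf s}(p,m)$ instead of $\Dt(p,m)$. The first entry becomes $\mathbb E_p[\log(g_mW_m/(g_qP))]$, where $W_m(y\,|\,x)$ is the conditional distribution of $m$. This is linear in $p$, so the same proof gives (\ref{eqStep}) with $D^{\bf s}(b,a)$ in place of $\Dt(b,a)$. Since $D^{\bf s}\ge\Dt$, Lemma~\ref{lemStep} holds without its last hypothesis. Well-definedness was used nowhere else.

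For the counterexamples, take $R=\log2$, no input constraint, and a small $\varepsilon>0$. If (\ref{eqGood}) fails, one of the following applies.

{\em (i) $t_1=t_3=0$ and $t_2+t_4>0$.} Let $P$ be the noiseless channel on $\{0,1\}$, and let $q_0$ be proportional to $\left(\begin{smallmatrix}\varepsilon&1\\1&\varepsilon^2\end{smallmatrix}\right)$. Where finite, $A(p)+\Dt(p,q_0)$ equals
\[
(t_2+t_4)\big[Q(0)\log(1+\varepsilon^{-1})+Q(1)\log(1+\varepsilon^{-2})\big].
\]
Its unique minimizer $p^\circ$ is the point mass at $(0,0)$.

{\em (ii) $t_1=t_4=0$ and $t_2>0$.} Let ${\cal X}={\cal Y}=\{0,1,2\}$, let $\widetilde Q_0$ be uniform, and take
\[
P=\begin{pmatrix}1&0&0\\0&1&0\\ \frac12&\frac12&0\end{pmatrix},\quad
\widetilde W_0=\begin{pmatrix}\varepsilon^2&\varepsilon^2&1-2\varepsilon^2\\ \varepsilon^2&\varepsilon^2&1-2\varepsilon^2\\ \varepsilon&\varepsilon&1-2\varepsilon\end{pmatrix},
\]
with rows indexed by $x$. Let $p^\circ$ be uniform on $\{(2,0),(2,1)\}$. Among distributions with $A(p)<\infty$, it minimizes $A$ and $D(T\,\|\,\widetilde T_0)$. It is also the only minimizer of $D(W\,\|\,\widetilde W_0\,|\,Q)$, with value $\log\frac1{2\varepsilon}$.

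In both examples, $p^\circ$ is the unique minimizer of the first entry of $F(\cdot,q_0)$, and for small $\varepsilon$ this entry exceeds $B(p^\circ)=\log2$. Hence $q_1=p^\circ$. As $t_2+t_4>0$, the support cannot grow in later steps. So every later iterate uses a single input letter, and $E(q_\ell)\ge B(q_{\ell+1})\ge\log2$ for all $\ell$. But $E^*=E_c(\log 2)=0$, because the inputs $0$ and $1$ are received without error.
\end{pf}

Condition (\ref{eqGood}) includes ${\bf t}=(1,0,0,0)$, the algorithm of \cite{TZ}.

The examples also apply if one minimizes over pairs $(Q,W)$, as written in \cite{TSZ}, and allows arbitrary conditional distributions at letters of probability zero. For $\ell\ge1$, choose $\widetilde W_\ell(0\,|\,1)=\widetilde V_\ell(0\,|\,1)=1$ in (i), and $\widetilde W_\ell(2\,|\,0)=\widetilde W_\ell(2\,|\,1)=1$ in (ii). The same input letters then remain excluded. Thus, for arbitrary ${\bf t}$, the proviso cannot be omitted from Theorem~\ref{thmMain} or from \cite[Theorem~1]{TSZ}.

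\end{document}
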